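\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\w{\omega}
\def\e{\varepsilon}
\def\G{\Gamma}

\begin{document}

\title{Nearly efficient, fair, and strategy-proof exchange can require an exponentially large market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large an exchange market must be before efficiency, fairness, and incentives become approximately compatible. Consider all fractional endowment economies with at most $m$ objects in which every type present has at least $n$ members. Suppose that an individually rational ordinal mechanism satisfies sd-efficiency, equal-endowment no envy, and strategy-proofness in all of them, each up to an error $\e$. We prove that $n\ge c\,2^{c\min\{m,1/\e\}}$ for an absolute constant $c>0$. We also prove that $n$ of order $9^m/\e$ suffices for the equal balanced trading mechanism of Yu and Zhang. For $\e=1/m$, the worst-case size required by the best mechanism is therefore $2^{\Theta(m)}$, whereas a size of order $m^2$ suffices when all endowments are equal.
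\end{abstract}

\bigskip
\noindent\textbf{Keywords}: market design; large markets; fractional endowments; impossibility theorem

\noindent\textbf{JEL Classification}: C78, D47, D82

\newpage

\section{Introduction}\label{section:intro}

When desirable axioms conflict, market designers often appeal to market size. In house allocation, for example, sd-efficiency, equal treatment of equals, and strategy-proofness are incompatible \citep{BM}. Yet the probabilistic serial (PS) mechanism is sd-efficient and envy-free, and it becomes hard to manipulate once objects have many copies \citep{KM}. This paper asks how much size such an argument needs when agents own the resources being allocated.

We work in the \textit{fractional endowment exchange} (FEE) model, in which agents own shares of objects and trade them one for one. \cite{YZ} introduce \textit{balanced trading mechanisms} (BTMs) for this model. The one they recommend, Equal-BTM, is individually rational (IR) and sd-efficient, and it satisfies equal-endowment no envy (EENE). It is not strategy-proof, and no IR and sd-efficient mechanism is \citep{AS}. Yu and Zhang respond with a limit result: the gain from manipulation vanishes when the set of objects is fixed and the population grows with every preference order represented. This leaves open how many agents are needed, and whether some other mechanism needs far fewer.

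Call an economy \textit{$n$-thick} if every type present, meaning a pair of an endowment and a preference, has at least $n$ members. Let $N(m,\e)$ be the least $n$ for which some IR mechanism satisfies efficiency, EENE, and strategy-proofness, each up to an error $\e$, in every $n$-thick economy with at most $m$ objects. Our main result (Theorem \ref{thm:main}) is that, for an absolute constant $c>0$,
\[
c\,2^{c\min\{m,1/\e\}}\ \le\ N(m,\e)\ \le\ 1+\lceil 9^{m-1}/\e\rceil .
\]
So no thickness polynomial in $m$ and $1/\e$ suffices, and $N(m,1/m)=2^{\Theta(m)}$. The upper bound comes from Equal-BTM (Proposition \ref{prop:BTM}). In house allocation, by contrast, thickness $1+\lceil m/\e\rceil$ suffices (Proposition \ref{prop:PS}).

The lower bound applies to every ordinal mechanism, whether or not it is based on trading, and it assumes neither continuity nor computational tractability. A designer cannot escape it by accepting a little inefficiency or a little envy. It holds already in a familiar setting, where existing tenants each own one unit of an object and newcomers own equal shares of the vacant units.

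Theorem \ref{thm:main} gives a bound exponential in $m$ when the error is of order $1/m$ or smaller. Two further results exhibit failures of constant size. First, suppose that every agent owns one unit of one object. Under any IR mechanism that satisfies efficiency and EENE up to a small constant, there is an exponentially thick economy in which one agent's report changes the average assignment of an entire other type by a constant (Proposition \ref{prop:influence}). Second, if a mechanism satisfies IR, sd-efficiency, and EENE exactly in all FEE economies, there is an exponentially thick economy in which an agent gains almost her entire utility range by misreporting (Proposition \ref{prop:exact}).

The difficulty in proving the lower bound is that the axioms usually admit many allocations, and more when they hold only approximately. We construct a market of fixed size in which they nevertheless determine one quantity from another at three points. If the owners of an input object are left unsatisfied with probability near $0$, $1/3$, or $1$, then the owners of an output object are left unsatisfied with probability near $1$, $0$, or $1$, respectively. We connect $K$ copies of this market in a chain. When newcomers change their reports one at a time, the first input passes once across its range. If nothing jumps along the way, the last output must pass across its range $2^K$ times, which takes at least $2^K$ reports. Finally, we give the newcomers a stake in every copy, so that a jump would let one of them manipulate.

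The paper proceeds as follows. After a review of the literature, Section \ref{section:model} presents the model. Section \ref{section:method} develops the construction, and Section \ref{section:results} derives the results. Section \ref{section:conclusion} discusses their scope and some open questions. All proofs are in the appendix.

\paragraph{Related literature}
\cite{AS} and \cite{Aziz} show that IR, sd-efficiency, and weak strategy-proofness are incompatible under fractional endowments. These results concern exact axioms and small economies. In the other direction, \citet[Proposition 7]{YZ} establish asymptotic strategy-proofness for a class of BTMs, without a rate. Our upper bound supplies a uniform rate for Equal-BTM and dispenses with their full-support assumption. Like their argument, it combines EENE with the stability of the allocation. \cite{LL} study a continuum version of the top trading cycle (TTC) mechanism of \cite{SS}, including its continuity.

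For house allocation, positive large-market results are obtained by \cite{KM}, \cite{CK}, and \cite{LP}. \cite{Manea} shows that random priority is asymptotically sd-inefficient when the number of objects grows with the market. \cite{LP} focus on mechanisms under which a small group cannot substantially change the assignments of others. Proposition \ref{prop:influence} shows that, with ownership, no IR mechanism that is nearly efficient and fair has such a property uniformly until the market is exponentially thick. \cite{AB} show that envy-freeness implies strategy-proofness in the large. Their agents face random reports by others, whereas we follow \cite{YZ} in evaluating incentives at each profile.

The closest impossibility result that we know of is due to \cite{Nguyen}. He sharpens the threshold of \cite{KM} and shows that, under certain shared supply constraints, every sd-efficient and envy-free mechanism remains manipulable as capacities grow. His model has no endowments, and his efficiency and fairness axioms are exact. Here supplies are independent, every agent has many twins, and those axioms may be approximate. In exchange economies, \cite{KMRR} construct an IR mechanism under which each agent's lottery is insensitive to any other agent's report. It is nearly efficient ex post once the population is polynomial in the number of objects. Proposition \ref{prop:influence} shows that there is no counterpart of their result with ex ante efficiency and EENE.

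Three ingredients of our construction have precedents. Preferences that rank the endowment immediately after a desired object are the tool of \cite{Ma} in his characterization of TTC. Building gates out of small markets is standard in hardness proofs for equilibria (e.g., \citealp{CCPY}). Counting the oscillations of an iterated tent map is classical in dynamics, and \cite{Telgarsky} uses it to prove exponential lower bounds for neural networks. Our gates are enforced by the axioms alone, with no prices or trading rule.

\section{The fractional endowment exchange model}\label{section:model}

An \textbf{economy} is a tuple $\G=(I,O,\succ_I,\w)$, where $I$ and $O$ are finite sets of agents and objects. Agent $i$ has a strict preference $\succ_i$ over $O$ and owns the amount $\w_{i,o}\ge0$ of each object $o$, with $\sum_o\w_{i,o}\le1$. The \textbf{supply} of $o$ is $q_o=\sum_i\w_{i,o}$, which we assume is positive. For $y\in\mathbb R^O$ and $U\subseteq O$, we write $y(U)=\sum_{o\in U}y_o$. An \textbf{upper set} of $i$ is a set of the form $\{o':o'\succsim_i o\}$.

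The \textbf{type} of $i$ is the pair $(\w_i,\succ_i)$. An economy is \textbf{$n$-thick} if every type present has at least $n$ members. For instance, the $n$-fold replica of any economy is $n$-thick.

\paragraph{Allocation}
An \textbf{allocation} is a nonnegative matrix $p=(p_{i,o})$ with $\sum_ip_{i,o}=q_o$ for all $o$ and $p_i(O)=\w_i(O)$ for all $i$. It is \textbf{IR} if $p_i(U)\ge\w_i(U)$ for every $i$ and every upper set $U$ of $i$. It is \textbf{sd-efficient} if no other allocation $p'$ has $p'_i(U)\ge p_i(U)$ for every $i$ and every upper set $U$ of $i$.

\begin{definition}\label{def:approx}
Let $\e\ge0$. An allocation $p$
\begin{itemize}
\item[(1)] satisfies \textbf{$\e$-EENE} if $p_i(U)\ge p_j(U)-\e$ whenever $\w_i=\w_j$ and $U$ is an upper set of $i$;
\item[(2)] is \textbf{$\e$-efficient} if there are no distinct objects $o_1,\dots,o_r$, with $r\ge2$ and $o_{r+1}=o_1$, such that for each $j$ some type prefers $o_{j+1}$ to $o_j$ and its members receive on average more than $\e$ of $o_j$;
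\item[(3)] is \textbf{$\e$-acceptable} if it is IR, is $\e$-efficient, and satisfies $\e$-EENE.
\end{itemize}
\end{definition}

For $\e=0$, condition (1) is EENE, and condition (2) is the acyclicity condition that characterizes sd-efficiency \citep{BM}. For $\e>0$, condition (2) is in the spirit of \cite{LP}, but it ignores inefficiency that affects only a small fraction of a type. If it fails, trading along the cycle harms nobody and raises some type's average share of an upper set by more than $\e$.

\paragraph{Mechanism}
A \textbf{mechanism} $\psi$ chooses an allocation for each economy. It is \textbf{$\e$-strategy-proof} at $\G$ if $\psi_i(\G')(U)\le\psi_i(\G)(U)+\e$ for every agent $i$, every upper set $U$ of $i$ in $\G$, and every $\G'$ that differs from $\G$ only in $i$'s preference. Equivalently, a misreport raises expected utility by at most $\e$ for every utility function with values in $[0,1]$ that represents $\succ_i$.

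\begin{definition}
The \textbf{required thickness} $N(m,\e)$ is the least positive integer $n$ for which some mechanism chooses an $\e$-acceptable allocation and is $\e$-strategy-proof at every $n$-thick economy with at most $m$ objects.
\end{definition}

\paragraph{Classical models}
In a \textbf{house allocation economy}, all agents have the same endowment. A \textbf{tenant} is an agent who owns one unit of one object. In a \textbf{tenant--newcomer economy}, supplies are integers, and the agents who are not tenants own equal shares, totalling one unit each, of the objects that no tenant owns. This is the setting of \cite{ASon} with identical copies, where the guarantee to newcomers is equal division of the vacant units.

\paragraph{Example}
EENE compares only agents with the same endowment. Together with the other axioms, however, it can force trades among agents with different endowments.

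\begin{example}\label{example}
Suppose that an economy contains objects $o_1,o_2,o_3$, each with two units owned by two tenants. Both owners of $o_j$ rank $o_{j+1}$ first, where indices are taken modulo $3$. One of them, whom we call cautious, ranks $o_j$ second. All other preferences are arbitrary.

In every $0$-acceptable allocation, all six tenants receive their first choices. Suppose that an owner of $o_j$ does not. By EENE, the cautious owner does not either, so by IR she keeps some $o_j$. Then too little of $o_j$ is left to satisfy both owners of $o_{j-1}$. Repeating the argument, all three cautious owners keep some of their own objects, and they could gain by trading.
\end{example}

\section{Construction of the economies}\label{section:method}

We write $o[L]$ for the type that owns only object $o$, ranks the objects of the list $L$ first in the given order, then $o$, and then the other objects in a fixed order. Under IR, this type holds only objects in $L$ and $o$ itself. We say that it \textbf{keeps} the amount of $o$ that it holds. The types that own $o$ form \textbf{class} $o$.

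\paragraph{One level}
Table \ref{table:level} describes a building block, which we call a \textbf{level}. The mass of a type is its total endowment, measured in a unit chosen later. The list $B$ consists of objects outside the level. The \textbf{input} $x$ is the share of $z$ that type $z[B]$ keeps. The \textbf{output} $x'$ is the share of $z'$ that type $z'[B']$ keeps.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|c}
Class & Types (masses) & Supply\\\hline
$z$ & $z[B]$ (1),\quad $z[B,u]$ (1),\quad $z[B,u,v]$ (14) & 16\\
$u$ & $u[z]$ (1),\quad $u[z,v]$ (4) & 5\\
$v$ & $v[z]$ (1),\quad $v[z,u]$ (1),\quad $v[z,u,a_1]$ (3) & 5\\\hline
$a_j$ & $a_j[a_{j+1}]$ (1),\quad $a_j[a_{j+1},b_j]$ (2) & 3\\
$b_j$ & $b_j[a_j]$ (1),\quad $b_j[a_j,z']$ (1) & 2\\\hline
$z'$ & $z'[B']$ (1); its other owners lie outside the level & 16
\end{tabular}
\caption{A level. Here $j=1,\dots,16$, $a_{17}=v$, and $B'=(b_1,\dots,b_{16})$.}\label{table:level}
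\end{table}

We first study a level without errors. Given a collection of types of the form $o[L]$ with positive masses, a \textbf{configuration} gives each type shares, summing to one, of the objects in its list and its own object. The amount that a type holds is its share times its mass.

\begin{definition}
A configuration is \textbf{exact} if the following conditions hold.
\begin{itemize}
\item[(E1)] No object owned by a type in the collection is held in excess of its supply.
\item[(E2)] If $o[L]$ and $o[L']$ are in the collection and $L$ is an initial segment of $L'$, then the two types have the same total share of the objects in $L$.
\item[(E3)] There is no cycle of objects $o_1,\dots,o_r,o_{r+1}=o_1$ such that, for each $j$, some type of class $o_j$ keeps a positive amount of $o_j$ and lists $o_{j+1}$.
\end{itemize}
\end{definition}

The classes $a_j$ and $b_j$ form the \textbf{ring} of the level. Through the ring, three units of $v$ control sixteen units of $z'$. The reasoning is that of Example \ref{example}.

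\begin{lemma}\label{lemma:ring}
Consider an exact configuration whose types include the ring and $z'[B']$, where $a_j$, $b_j$, and $z'$ have the supplies in Table \ref{table:level}.

(1) If class $a_{16}$ holds no $v$, then for every $j$ class $a_j$ holds all of $b_j$. Hence $x'=1$.

(2) Suppose that a type $\theta$ of class $v$ has mass $3$, lists $a_1$, and holds only $a_1$ and $v$. Suppose also that $\theta$ and class $a_{16}$ together hold at most $3$ units of $v$. Then no class $b_j$ holds any $a_j$, and $x'=0$.
\end{lemma}

The classes $z$, $u$, and $v$ decide which case occurs. If $x=0$, the owners of $u$ and $v$ trade with each other. If $x$ is large, the owners of $z$ take both $u$ and $v$. In either case no $v$ reaches the ring. If $x=1/3$, the owners of $z$ take exactly the supply of $u$, and the owners of $v$ turn to the ring. This argument needs trade with class $z$ to be \textbf{balanced}: the amount of $z$ held by classes $u$ and $v$ equals the amount of $u$ and $v$ held by class $z$.

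\begin{lemma}\label{lemma:level}
In an exact and balanced configuration of a level, $x'=1$ if $x=0$ or $x\ge3/4$, and $x'=0$ if $x=1/3$.
\end{lemma}

\paragraph{A chain of levels}
Fix positive integers $K$, $H\ge K$, and $n$. One unit of mass stands for $Hn$ tenants. Take levels $k=0,\dots,K-1$, and index their objects by $k$. The objects $z'$ and $B'$ of level $k$ are the objects $z_{k+1}$ and $B_{k+1}$ of the next level, and the type $z_{k+1}[B_{k+1}]$ is shared by the two levels. The list $B_0$ consists of one new object $g$. The last class $z_K$ consists of the single type $z_K[B_K]$, with mass $16$. We add objects $w_0,\dots,w_{K-1}$ and two kinds of agents.

\begin{itemize}
\item For each $k<K$, there are $n$ further tenants of type $z_k[B_k,w_k]$, called \textbf{sensors}.
\item There are $20Hn$ \textbf{newcomers}. Each owns $1/(20H)$ of every $w_k$ and $1-K/(20H)$ of $g$. Each has one of the preferences
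\begin{align*}
\succ^0&:\quad g,\ z_0,\ w_0,\ z_1,\ w_1,\ \dots,\ z_{K-1},\ w_{K-1},\\
\succ^1&:\quad z_0,\ g,\ w_0,\ z_1,\ w_1,\ \dots,\ z_{K-1},\ w_{K-1},
\end{align*}
followed by the other objects in a fixed order.
\end{itemize}

For $t=n,n+1,\dots,20Hn-n$, let $\G_t$ be the economy in which the first $t$ newcomers have preference $\succ^1$ and the rest have $\succ^0$. We call this family the \textbf{full chain} and set $\eta=K/H$. Each $\G_t$ is an $n$-thick tenant--newcomer economy with $36K+2$ objects. The supply of each $w_k$ is $n$.

We also use the \textbf{plain chain}, which is defined for all positive $K,H,n$. It has no sensors and no objects $w_k$. Each newcomer owns one unit of $g$ and ranks $g$ and $z_0$ first, in one of the two orders. So every agent is a tenant, and there are $35K+2$ objects. For the plain chain we set $\eta=1/H$.

Given an allocation for an economy in either chain, let $x_k$ be the average amount of $z_k$ kept by the members of type $z_k[B_k]$. The next lemma shows that each level tolerates a constant error, however long the chain is.

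\begin{lemma}\label{lemma:robust}
There are absolute constants $\tau\in(0,1/4)$ and $\delta=1/C\le\tau$, where $C\ge20$ is an integer, with the following property. In either chain with $\eta\le\delta$, every $\delta$-acceptable allocation of every $\G_t$ satisfies, for all $k<K$:

(1) if $x_k\le\tau$ or $x_k\ge3/4$, then $x_{k+1}\ge3/4$;

(2) if $|x_k-1/3|\le\delta$, then $x_{k+1}\le\tau$.
\end{lemma}

We fix $\tau$, $\delta$, and $C$ from now on. Given one allocation for each $\G_t$, we write $x_k(t)$ for the value of $x_k$ in $\G_t$. By Lemma \ref{lemma:robust}, each gradual passage of $x_k$ between low and high values forces two passages of $x_{k+1}$.

\begin{lemma}\label{lemma:doubling}
In either chain with $\eta\le\delta$, choose a $\delta$-acceptable allocation for every $\G_t$. If $|x_k(t+1)-x_k(t)|\le\delta$ for all $k<K$ and all $t$, then $2^K\le20Hn$.
\end{lemma}

It remains to rule out jumps. Strategy-proofness restricts only the assignment of the agent who changes her report. The sensors make this sufficient, because their trades record every $x_k$ in the newcomers' own holdings.

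\begin{lemma}\label{lemma:steps}
Suppose that a mechanism chooses an $\e$-acceptable allocation and is $\e$-strategy-proof at every economy of the full chain. Then $|x_k(t+1)-x_k(t)|\le162H\e$ for all $k<K$ and all $t$.
\end{lemma}

\section{Market size for fractional endowment exchange}\label{section:results}

\subsection{Required thickness}

Lemmas \ref{lemma:doubling} and \ref{lemma:steps}, applied with $H=CK$, give the lower bound in our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $m\ge2$ and $\e\in(0,1)$,
\[
c\,2^{c\min\{m,1/\e\}}\ \le\ N(m,\e)\ \le\ 1+\lceil9^{m-1}/\e\rceil .
\]
The lower bound holds even if the axioms are required only at tenant--newcomer economies.
\end{theorem}

The economies in the proof have $O(m^2n)$ agents, so the bound does not rest on exponentially rare types. Only the newcomers' incentives are used, and only for a swap of their first two choices. Efficiency is used only for cycles of at most $17$ objects in which each type gives up an object that it initially owned.

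Taking $\e=1/m$ covers both usual ways of resolving the conflict among the axioms.

\begin{corollary}\label{cor}
Let $m\ge2$ and $n<c\,2^{cm}$, and consider the $n$-thick tenant--newcomer economies with at most $m$ objects.

(1) Every IR and sd-efficient mechanism satisfying EENE lets an agent gain more than $1/m$ by misreporting in one of them.

(2) Every IR and strategy-proof mechanism violates $(1/m)$-efficiency or $(1/m)$-EENE in one of them.
\end{corollary}

Part (1) applies to all regular BTMs of \cite{YZ}. Part (2) applies, for example, when the vacant units are distributed uniformly at random among the newcomers and TTC is then run with ties broken independently of the reports.

\subsection{Incentives of Equal-BTM}

Equal-BTM, denoted by $\psi^E$, proceeds in steps. In a step, each agent with some endowment left demands her favorite object among those with some supply left. For each object, all of its remaining owners contribute the same amount. Every agent receives as much of her demanded object as she contributes in total, and every object is handed out in the amount contributed. The amounts are the largest that the remaining endowments allow. \citet[Lemma 1 and Propositions 1 and 4]{YZ} show that this procedure is well defined, ends after finitely many steps, and is IR, sd-efficient, and EENE.

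For two assignments, let $d(p_j,p'_j)=\max_{U\subseteq O}|p_j(U)-p'_j(U)|$. The total effect of one report under $\psi^E$ is bounded independently of the population.

\begin{proposition}\label{prop:BTM}
Let $p$ and $p'$ be the outcomes of $\psi^E$ in two economies with $m$ objects that differ only in one agent's preference. Then $\sum_{j\in I}d(p_j,p'_j)\le9^{m-1}$. Consequently, for $n\ge2$, $\psi^E$ is $\frac{9^{m-1}}{n-1}$-strategy-proof at every $n$-thick economy with $m$ objects.
\end{proposition}

For $\e=1/m$, Equal-BTM is thus optimal up to the base of the exponential, even against mechanisms that are only approximately efficient and fair.

In house allocation economies, $\psi^E$ is the PS mechanism \citep[Proposition 3]{YZ}, under which all agents consume their favorite remaining objects at unit speed. For comparison, we record the following analogue of the result of \cite{KM}.

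\begin{proposition}\label{prop:PS}
For $n\ge2$, PS is $\frac{m}{n-1}$-strategy-proof at every $n$-thick house allocation economy with $m$ objects.
\end{proposition}

\subsection{Failures of constant size}

The error in Corollary \ref{cor} shrinks with $m$ because a newcomer's one unit of endowment is spread over all levels. If we ask only whether an agent can affect others, then constant errors and whole endowments suffice. The next result uses the constants $c$ and $\delta$ above.

\begin{proposition}\label{prop:influence}
Let $n\le c\,2^{cm}$. Suppose that a mechanism chooses a $\delta$-acceptable allocation at every $n$-thick economy with at most $m$ objects in which all agents are tenants. Then there are two such economies that differ only in one agent's preference, and a type to which she belongs in neither economy, such that the type's average probability of some object differs by more than $\delta$.
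\end{proposition}

When efficiency and EENE are exact, the ring alone yields a much larger gain from manipulation. The economies used here have fractional endowments of very different sizes, and the axioms are also applied at the misreported profile, which need not be thick.

\begin{proposition}\label{prop:exact}
Let $K$ be odd and $1\le n<4^{K-1}$. There is an $n$-thick economy with $33K+3$ objects in which one agent gains at least $1-n/4^{K-1}$ on one of her upper sets by misreporting, under every mechanism that satisfies IR, sd-efficiency, and EENE at all economies.
\end{proposition}

\section{Concluding remarks}\label{section:conclusion}

Efficiency, fairness, and incentives become approximately compatible in thick exchange markets, and Equal-BTM achieves this. But for errors of order $1/m$, a guarantee that covers all economies requires exponential thickness under every IR mechanism. Our lower bounds concern the worst case. A guarantee at polynomial thickness must therefore restrict preferences or endowments, or weaken the axioms further, for instance by evaluating incentives under uncertainty as in \cite{AB}.

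We leave several questions open. First, the constant $c$ comes from a compactness argument, and we have not identified the base of the exponential. Second, for a fixed $\e$ we do not know whether $N(m,\e)$ grows exponentially in $m$. Third, when all agents are tenants we prove that one agent can have a large influence, but not that she can profit from it. Finally, we do not know whether Theorem \ref{thm:main} remains true when EENE is weakened to equal treatment of equals.

\newpage
\appendix

\section{Proofs}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lemma:ring}}]
(1) We use downward induction on $j$. Suppose that class $a_j$ holds no $a_{j+1}$, as is assumed for $j=16$. Then type $a_j[a_{j+1}]$ keeps one unit of $a_j$. If type $b_j[a_j]$ kept some $b_j$, fewer than two units of $b_j$ would be left for type $a_j[a_{j+1},b_j]$, which has mass two. That type would keep some $a_j$, and $(a_j,b_j)$ would be a cycle violating (E3). So type $b_j[a_j]$ holds only $a_j$, and by (E2) so does all of class $b_j$.

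This accounts for all three units of $a_j$. Hence type $a_j[a_{j+1},b_j]$ holds only $b_j$, and it holds both units. Moreover, if $j>1$, class $a_{j-1}$ holds no $a_j$, which completes the induction. No object of $B'$ is left for type $z'[B']$, so $x'=1$.

(2) Suppose that $\theta$ keeps some $v$. Then class $a_{16}$, which has mass three, holds fewer than three units of $v$. By (E2) its two types have the same share of $v$, so type $a_{16}[v]$ keeps some $a_{16}$. Then class $a_{15}$ holds fewer than three units of $a_{16}$. Repeating the argument, every type $a_j[a_{j+1}]$ keeps some $a_j$. So $(v,a_1,\dots,a_{16})$ violates (E3).

Therefore $\theta$ holds all three units of $a_1$. Type $a_1[a_2]$ then holds only $a_2$, and by (E2) class $a_1$ holds all of $a_2$. Inductively, class $a_{j-1}$ holds all of $a_j$ for $j=2,\dots,16$. So no class $b_j$ holds any $a_j$.

Finally, suppose that $z'[B']$ keeps some $z'$. Fewer than $16$ units of $z'$ are then left for the sixteen types $b_j[a_j,z']$, each of mass one. One of them keeps some $b_j$, and $(z',b_j)$ violates (E3). So $x'=0$.
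\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lemma:level}}]
By (E2), each of the three types of class $z$ has share $1-x$ of $B$.

\textbf{Case $x=0$.} Class $z$ holds no $u$ or $v$. By balance, classes $u$ and $v$ hold no $z$. So $u[z]$ keeps one unit of $u$, and $v[z]$ keeps one unit of $v$. If $v[z,u]$ kept some $v$, fewer than four units of $v$ would be left for $u[z,v]$. That type would keep some $u$, violating (E3). So $v[z,u]$ holds only $u$, and by (E2) so does $v[z,u,a_1]$. This accounts for all five units of $u$. Hence $u[z,v]$ holds the remaining four units of $v$. Class $a_{16}$ holds no $v$, and Lemma \ref{lemma:ring}(1) gives $x'=1$.

\textbf{Case $x\ge3/4$.} Type $z[B,u,v]$ holds $14x>10$ units outside $B$, while $u$ and $v$ have ten units in total. So this type keeps some $z$. By (E3), types $u[z]$ and $v[z]$ keep nothing. By (E2), classes $u$ and $v$ hold ten units of $z$. By balance, class $z$ holds all of $u$ and $v$. Again Lemma \ref{lemma:ring}(1) gives $x'=1$.

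\textbf{Case $x=1/3$.} Types $z[B,u]$ and $z[B,u,v]$ have total mass $15$, so they hold exactly five units outside $B$. By (E2) they have the same share $\alpha\le1/3$ of $u$. If $u[z]$ kept some $u$, then $15\alpha<5$, and $z[B,u]$ would keep some $z$, violating (E3). So, by (E2), class $u$ holds five units of $z$.

Class $z$ holds at most five units of $u$ and $v$. By balance it holds exactly five, and class $v$ holds no $z$. In particular, $z[B,u]$ keeps nothing, so $\alpha=1/3$ and class $z$ holds all of $u$. Class $v$ thus holds neither $z$ nor $u$, and types $v[z]$ and $v[z,u]$ keep two of the five units of $v$. Lemma \ref{lemma:ring}(2), with $\theta=v[z,u,a_1]$, gives $x'=0$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lemma:robust}}]
\textbf{Step 1: In every IR allocation, trade with class $z_k$ is balanced up to $\eta$ units of mass.}
Let $F$ consist of the objects $u_j$, $v_j$, and the ring objects of all levels $j\ge k$, together with all $z_j$ with $j>k$. These objects are owned by tenants, whose total holdings equal the total supply of $F$. Hence the amount of objects outside $F$ held by the owners of $F$ equals the amount of $F$ held by all other agents.

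By IR, the first amount consists of $z_k$ held by classes $u_k$ and $v_k$, and of objects $w_j$ held by sensors. The latter part is at most $Kn$, the total supply of the $w_j$. By IR, the second amount consists of $u_k$ and $v_k$ held by class $z_k$, and of objects $z_j$ with $j>k$ held by newcomers. Each newcomer holds at least $1-K/(20H)$ of her upper set $\{g,z_0\}$, so the latter part is also at most $Kn$. The imbalance is therefore at most $Kn$, which is $K/H$ units of mass. In the plain chain both latter parts are zero.

\textbf{Step 2: Limits are exact and balanced.}
Take numbers $\delta_r\to0$. For each $r$, take an economy from either chain with $\eta\le\delta_r$, a $\delta_r$-acceptable allocation, and one level. All parameters may depend on $r$. Name the objects of the level as in Table \ref{table:level}, and treat the objects of $B$ as one object. The average assignments of the types in the table then form a point in a fixed compact set. Consider any convergent subsequence. Its limit is a configuration.

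In units of mass, the supplies of $z$ and $z'$ are at most $16+\eta$, and the other supplies are as in the table. So the limit satisfies (E1). For two types as in (E2), the objects of $L$ form an upper set of both, so their average shares of $L$ differ by at most $\delta_r$. This gives (E2). If the limit had a cycle violating (E3), the finitely many positive shares in the cycle would all exceed $\delta_r$ for large $r$, contradicting $\delta_r$-efficiency. Finally, sensors hold no $u$ or $v$, so the limit is balanced by Step 1.

\textbf{Step 3: Choice of the constants.}
Suppose that (1) fails with $\tau=\delta=1/r$ for every integer $r\ge5$. Step 2 gives an exact and balanced configuration with $x\in\{0\}\cup[3/4,1]$ and $x'\le3/4$, contradicting Lemma \ref{lemma:level}. So there is $\tau\in(0,1/4)$ for which (1) holds with $\delta=\tau$. Fix this $\tau$.

Suppose next that (2) fails with $\delta=1/r$ for every $r$. Step 2 gives an exact and balanced configuration with $x=1/3$ and $x'\ge\tau$, again contradicting Lemma \ref{lemma:level}. So (2) holds for some $\delta>0$. Both statements remain true when $\delta$ decreases. We may thus take $\delta=1/C\le\tau$ with an integer $C\ge20$.
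\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lemma:doubling}}]
Call an interval $[s,t]$ of indices a \textit{$k$-crossing} if $x_k\le\tau$ at one endpoint and $x_k\ge3/4$ at the other. We first show that $[n,20Hn-n]$ is a $0$-crossing.

In $\G_n$, all but $n$ newcomers rank $g$ first. By IR, each of them holds at least her endowment of $g$. So the $Hn$ members of type $z_0[g]$ hold at most $n$ units of $g$, and $x_0(n)\ge1-1/H\ge3/4$.

In $\G_{20Hn-n}$, at least $19Hn$ newcomers have preference $\succ^1$. Each holds at least $1-\eta/20$ of $\{z_0,g\}$, and the supply of $z_0$ is at most $17Hn$. So their average holding of $g$ is at least
\[
1-\frac1{400}-\frac{17}{19}>\frac1{20}\ge\delta .
\]
They prefer $z_0$ to $g$, while type $z_0[g]$ prefers $g$ to $z_0$. By $\delta$-efficiency, $x_0(20Hn-n)\le\delta\le\tau$.

Now let $[s,t]$ be a $k$-crossing with $k<K$. Since $x_k$ passes across $1/3$ in steps of at most $\delta$, some $r\in[s,t]$ has $|x_k(r)-1/3|\le\delta$. Lemma \ref{lemma:robust} gives $x_{k+1}(r)\le\tau$, $x_{k+1}(s)\ge3/4$, and $x_{k+1}(t)\ge3/4$. So $[s,r]$ and $[r,t]$ are $(k+1)$-crossings.

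By induction, $[n,20Hn-n]$ is divided into $2^K$ intervals that are $K$-crossings. Each has length at least one, so $2^K\le20Hn$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lemma:steps}}]
Fix $k<K$. In any $\G_t$, let $y(t)$ and $\sigma(t)$ be the average holdings of $w_k$ and of $z_k$ by the sensors of level $k$. The set $B_k$ is an upper set both for these sensors and for type $z_k[B_k]$. So $\e$-EENE gives
\[
|x_k(t)-y(t)-\sigma(t)|\le\e .
\]
By IR, only these sensors and the newcomers hold $w_k$. The newcomers therefore hold $(1-y(t))n\ge\sigma(t)n$ units of it, and one of their two types holds on average at least $\sigma(t)/(20H)$. Newcomers prefer $z_k$ to $w_k$, while sensors prefer $w_k$ to $z_k$. If $\sigma(t)>20H\e$, the cycle $(z_k,w_k)$ would violate $\e$-efficiency. Hence
\begin{equation}\label{eq:sensor}
|x_k(t)-y(t)|\le21H\e .
\end{equation}

Let $p$ and $p'$ be the allocations at $\G_t$ and $\G_{t+1}$, and let $i$ be the newcomer whose preference differs. Let $U$ be an upper set of both $\succ^0$ and $\succ^1$. Applying $\e$-strategy-proofness at both economies gives $|p_i(U)-p'_i(U)|\le\e$. For any newcomer $j$, $\e$-EENE gives $|p_j(U)-p_i(U)|\le\e$ and $|p'_j(U)-p'_i(U)|\le\e$. So $|p_j(U)-p'_j(U)|\le3\e$.

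The set $\{w_k\}$ is the difference of two nested upper sets common to $\succ^0$ and $\succ^1$. Thus $|p_{j,w_k}-p'_{j,w_k}|\le6\e$. Summing over the $20Hn$ newcomers gives $|y(t+1)-y(t)|\le120H\e$. Together with (\ref{eq:sensor}) at $t$ and $t+1$, this proves the lemma.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:main}}]
The upper bound follows from Proposition \ref{prop:BTM}, proved below, because $\psi^E$ is IR, sd-efficient, and EENE.

For the lower bound, suppose that a mechanism chooses an $\e$-acceptable allocation and is $\e$-strategy-proof at every $n$-thick tenant--newcomer economy with at most $m$ objects. Let
\[
K=\Big\lfloor\min\Big\{\frac{m-2}{36},\ \frac1{162C^2\e}\Big\}\Big\rfloor .
\]
Suppose that $K\ge1$, and consider the full chain with $H=CK$. It has at most $m$ objects, $\eta=\delta$, and $162H\e\le\delta$. In particular, $\e\le\delta$. By Lemma \ref{lemma:steps}, the hypotheses of Lemma \ref{lemma:doubling} hold. So
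\[
n\ge\frac{2^K}{20CK}\ge\frac{2^{K/2}}{40C}.
\]
The inequality $n\ge2^{K/2}/(40C)$ also holds when $K=0$. Since $K\ge\min\{m,1/\e\}/(162C^2)-2$, the theorem follows with $c=1/(324C^2)$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:BTM}}]
Let $i$ be the agent whose preference differs. We compare the two runs of $\psi^E$, using primes for the second.

A \textit{piece} is a triple $\pi=(j,o,h)$ with $0<h\le\w_{j,o}$. Its owner is $j$, and its object is $e(\pi)=o$. Let $\mu$ be the measure on pieces given by length in $h$. When $j$ has contributed a total amount $y$ of $o$, we say that her pieces of $o$ with $h\le y$ are used. The remaining owners of an object always contribute equal amounts. So, after any step, the used pieces of $o$ are exactly those with $h$ up to a common threshold. In particular, the used pieces of $o$ at any step of one run and at any step of the other are nested sets.

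Let $f(\pi)$ be the object that the owner of $\pi$ demands in the step in which $\pi$ is used. Then $p_{j,o}$ is the measure of $j$'s pieces with $f=o$. Let $O=R_1\supsetneq\dots\supsetneq R_r$ be the successive sets of remaining objects, so that $r\le m$, and let $R_{r+1}=\emptyset$. Let $X_k$ be the set of pieces used while the remaining set is one of $R_1,\dots,R_k$, and let $X_0=\emptyset$. Then:
\begin{itemize}
\item[(a)] for $\pi\in X_k\setminus X_{k-1}$, $f(\pi)$ is the owner's favorite object in $R_k$;
\item[(b)] $X_k$ contains all pieces of every object outside $R_{k+1}$;
\item[(c)] $\mu\{\pi\in X_k:f(\pi)\in T\}=\mu\{\pi\in X_k:e(\pi)\in T\}$ for every $T\subseteq O$.
\end{itemize}
Define $D(k,l)=\mu\{\pi\in X_k\cap X'_l:f(\pi)\ne f'(\pi)\}$. We claim that
\begin{equation}\label{eq:cut}
\mu\{\pi\in X'_l\setminus X_k:f'(\pi)\notin R_{k+1}\}\le D(k,l).
\end{equation}

Let $W=X_k\cap X'_l$ and $Y=X'_l\setminus X_k$, and let $T$ be the set of objects that have a piece in $Y$. By (b), $T\subseteq R_{k+1}$. By nestedness, every piece in $X_k$ whose object is in $T$ lies in $W$. Applying (c) to the two runs gives
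\begin{align*}
\mu\{W:f\in T\}&\le\mu\{W:e\in T\},\\
\mu\{W:f'\in T\}+\mu\{Y:f'\in T\}&=\mu\{W:e\in T\}+\mu(Y),
\end{align*}
where $\{W:f\in T\}$ abbreviates $\{\pi\in W:f(\pi)\in T\}$. Therefore
\[
\mu\{Y:f'\notin T\}\le\mu\{W:f'\in T\}-\mu\{W:f\in T\}\le D(k,l),
\]
which proves (\ref{eq:cut}). The same inequality holds with the runs interchanged.

Now take a piece $\pi$ counted in $D(k,l)$ whose owner is not $i$. Suppose that the owner prefers $f'(\pi)$ to $f(\pi)$, and let $\pi\in X_{s+1}\setminus X_s$, where $s<k$. By (a), $f'(\pi)\notin R_{s+1}$, so $s\ge1$. By (\ref{eq:cut}), such pieces have measure at most $D(s,l)$ for each $s$. The opposite preference is handled symmetrically, and $i$'s pieces have measure at most one. Hence
\[
D(k,l)\le1+\sum_{s=1}^{k-1}D(s,l)+\sum_{s=1}^{l-1}D(k,s).
\]
Induction on $k+l$ gives
\[
D(k,l)\le1+\frac{3^{k+l-2}-3^{l-1}}2+\frac{3^{k+l-2}-3^{k-1}}2\le3^{k+l-2}.
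\]
At the ends of the runs all pieces are used. So $\sum_jd(p_j,p'_j)\le\mu\{f\ne f'\}\le9^{m-1}$.

Finally, suppose that the first economy is $n$-thick and contains $i$'s true preference. Some agent $j\ne i$ of the same type has $d(p_j,p'_j)\le9^{m-1}/(n-1)$. For every upper set $U$ of that preference, EENE in the two economies gives
\[
p'_i(U)\le p'_j(U)\le p_j(U)+\frac{9^{m-1}}{n-1}=p_i(U)+\frac{9^{m-1}}{n-1}.\qedhere
\]
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:PS}}]
Compare two runs of PS that differ only in $i$'s report. They have the same duration, which is at most one. Let $r_o(t)$ and $r'_o(t)$ be the remaining supplies at time $t$, and let
\[
S(t)=\{o:r_o(t)>r'_o(t)\},\qquad\Phi(t)=\sum_{o\in S(t)}\big(r_o(t)-r'_o(t)\big).
\]
The function $\Phi$ is continuous and piecewise linear. At all but finitely many times, its derivative is the number of agents consuming from $S(t)$ in the second run minus that number in the first.

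Suppose that $j\ne i$ consumes $o\in S(t)$ in the second run. Then $o$ is available in the first run. There she consumes either $o$ or a better object, and a better object must be exhausted in the second run. In both cases she consumes from $S(t)$. So the derivative of $\Phi$ is at most one, and $\Phi\le1$. By symmetry, $|r_o(t)-r'_o(t)|\le1$ for all $o$ and $t$.

Whenever $j\ne i$ consumes different objects in the two runs, the better one is being consumed in one run after it is exhausted in the other. For each object, at most one unit is consumed in this way. Hence $\sum_{j\ne i}d(p_j,p'_j)\le m$. The last paragraph of the preceding proof now applies with $m$ in place of $9^{m-1}$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:influence}}]
Let $K=\lfloor(m-2)/35\rfloor$ and $H=C$. Since $c=1/(324C^2)$ and $n\le c\,2^{cm}$,
\[
20Hn<\tfrac14\,2^{m/35}\le2^K .
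\]
In particular, $K\ge1$. The plain chain with these parameters has at most $m$ objects and $\eta=\delta$, and all of its agents are tenants. By Lemma \ref{lemma:doubling}, $|x_k(t+1)-x_k(t)|>\delta$ for some $k$ and $t$. The economies $\G_t$ and $\G_{t+1}$, the type $z_k[B_k]$, and the object $z_k$ have the stated property.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:exact}}]
\textbf{The economy.} Let $\rho=n/(2\cdot4^{K-1})<1/2$, and let $s_k=4^{k-1}\rho$ for $k=0,\dots,K$. So $4s_0=\rho$ and $s_K=n/2$. A type of mass $M$ \textit{at scale $k$} has $Mn$ members, each owning $s_k/n\le1/2$ of the type's object.

For $k=0,\dots,K$, there is a class $v_k$ at scale $k$, with types $v_k[B_k]$ of mass $1$ and $v_k[B_k,a_{k,1}]$ of mass $3$. For each $k<K$, there is a ring $(a_{k,j},b_{k,j})_{j\le16}$ at scale $k$, with $v=v_k$ and $z'=v_{k+1}$. We set $B_0=(g)$, $B_{k+1}=(b_{k,1},\dots,b_{k,16})$, and $a_{K,1}=w$, where $g$ and $w$ are two further objects. The supply of $v_{k+1}$ is $4s_{k+1}=16s_k$, as Lemma \ref{lemma:ring} requires. Finally, $n$ \textit{traders} each own $\rho$ of $g$ and $1-\rho$ of $w$, and they rank $g,v_K,w$ first, in this order. The economy is $n$-thick and has $33K+3$ objects. One trader $i$ considers the report that ranks $v_0,g,v_K,w$ first.

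\textbf{Propagation.} Under either report, the average shares of the types other than traders form an exact configuration. Call $k$ \textit{open} if class $v_k$ holds nothing from $B_k$. Call $k$ \textit{closed} if class $v_k$ holds only objects from $B_k$ and the owners of $B_k$ hold all of $v_k$. Let $k<K$, and measure amounts in units of $s_k$.

If $k$ is closed, class $a_{k,16}$ holds no $v_k$. By Lemma \ref{lemma:ring}(1), $k+1$ is open.

If $k$ is open, type $v_k[B_k]$ keeps one of the four units of $v_k$. So Lemma \ref{lemma:ring}(2) applies with $\theta=v_k[B_k,a_{k,1}]$. Type $v_{k+1}[B_{k+1}]$ then keeps nothing, and by (E2) class $v_{k+1}$ holds $16$ units of $B_{k+1}$. The types $b_{k,j}[a_{k,j}]$ keep the other $16$ units. Hence the types $b_{k,j}[a_{k,j},v_{k+1}]$ hold only $v_{k+1}$, and they hold all of it. So $k+1$ is closed.

\textbf{Truthful report.} By IR, the traders keep all of $g$, so $0$ is open. Since $K$ is odd, $K$ is closed, and class $v_K$ holds no $w$. The traders therefore hold all of $w$, and each receives exactly her endowment. Trader $i$ receives $\rho$ of her upper set $\{g,v_K\}$.

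\textbf{Misreport.} By IR, $i$ holds at least $\rho$ of $\{v_0,g\}$, and every other trader holds at least $\rho$ of $g$. The supply of $v_0$ is $\rho$. If type $v_0[g]$ kept some $v_0$, then $i$ would hold some $g$, contradicting sd-efficiency at the reported profile. So, by EENE, class $v_0$ holds $\rho$ units of $g$. Trader $i$ then holds no $g$ and all of $v_0$. Thus $0$ is closed and $K$ is open.

Type $v_K[B_K,w]$ has total endowment $3n/2$, which exceeds the supply of $w$. So it keeps some $v_K$, and by sd-efficiency no trader holds any $w$. By IR, $i$ holds only $v_0$ and $v_K$, so she receives $1-\rho$ of $v_K$. Her gain on $\{g,v_K\}$ is $1-2\rho=1-n/4^{K-1}$.
\end{proof}

\end{document}
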